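# A SHORT PROOF OF THE REDUCED JACOBIAN FORMULA FOR PROJECTION LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training a network through a projection layer requires the Jacobian of a nearest-point map. For an intersection of two sets, the main theorem of *Active-Set Projection Layers for Hard-Constrained Neural Networks* expresses this Jacobian through the Jacobians of the two individual projections and a block-triangular linear system. Its proof combines normal-cone calculus, prox-regularity, partial smoothness, and the implicit function theorem. We prove the whole theorem with none of these tools. We hold the unknown nearest point fixed and find its multiplier by minimizing one function over a small ball. One completion of squares shows that the multiplier is correct, and a first-order expansion gives the formula. The argument works for arbitrary closed sets, provided the nearest point is unique and the reduced matrix in the formula is defined and invertible.

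## 1 INTRODUCTION

A projection layer enforces constraints by replacing a network's raw prediction with the closest feasible point (Amos & Kolter, 2017; Grontas et al., 2026). When the feasible set is the intersection of two closed blocks in $\mathbb R^d$, the layer computes

$$\Pi_{\mathcal C}(\mathbf y)\triangleq\operatorname*{arg\,min}_{\mathbf z\in\mathcal C}\|\mathbf z-\mathbf y\|^2,\qquad \mathcal C=\mathcal C_1\cap\mathcal C_2. \tag{PROJ}$$

Theorem 1 of Anonymous (2027), which we call the ASPL paper, differentiates (PROJ) using only the Jacobians of the two block projections. The blocks may be curved and nonconvex.

Earlier work differentiates such maps in three ways. Sensitivity analysis linearizes the optimality conditions of a given constraint representation (Bonnans & Shapiro, 2000), and Yang et al. (2026) use it to reduce the backward pass of conic layers. The theory of partial smoothness shows that the projection is locally a smooth map onto an active manifold (Lewis, 2002; Hare & Lewis, 2004; Hang & Sarabi, 2024). The third way writes the projection onto $\mathcal C$ as the projection of an auxiliary point onto $\mathcal C_1$. Adly et al. (2017) study this representation in the convex case. The ASPL paper, the closest precedent and the only earlier proof of the theorem that we know, applies the implicit function theorem to the equation for the auxiliary point. It must therefore show that this equation is $C^1$ on a neighborhood, and then use the reach of $\mathcal C$ to certify that its solution gives a nearest point.

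Our observation is that both tasks disappear if one starts from the nearest point. That point exists because $\mathcal C$ is closed. Once it is held fixed, the equation for the auxiliary point says that a gradient vanishes, so it can be solved by taking a minimum. The formula and its triangular form are due to the ASPL paper. Our contributions are:

**(C1) An elementary proof (Theorem 1).** The complete argument, in Appendix A1, uses compactness, differential calculus, and linear algebra.

**(C2) Fewer hypotheses (Theorem 1).** The block projections need to be differentiable at one point each. No use is made of prox-regularity, active manifolds, or strict complementarity, and positive reach is replaced by uniqueness of one nearest point.

## 2 Proposed Framework

The theorem concerns one context and one raw output $\mathbf y_{\rm raw}$ at a time, so we omit the context from the notation.

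### 2.1 The projection layer and its blocks

For a nonempty closed set $\mathcal S$, let $\Pi_{\mathcal S}(\mathbf u)$ be the set of points of $\mathcal S$ nearest to $\mathbf u$. We identify a singleton with its element. A projection is *differentiable at* $\mathbf u$ if it is single-valued near $\mathbf u$ and Fréchet differentiable at $\mathbf u$. Write $\Pi_i\triangleq\Pi_{\mathcal C_i}$.

**Two-set representation.** As in the ASPL paper, the data are a nearest point $\overline{\mathbf y}\in\Pi_{\mathcal C}(\mathbf y_{\rm raw})$, a scalar $t\in(0,1]$, and a split

$$\mathbf y_{\rm raw}-\overline{\mathbf y}=\mathbf n_1+\mathbf n_2,\qquad \Pi_1(\overline{\mathbf y}+\mathbf n_1)=\overline{\mathbf y}=\Pi_2(\overline{\mathbf y}+t\mathbf n_2), \tag{1}$$

together with the matrices

$$\mathbf P\triangleq D\Pi_1(\overline{\mathbf y}+\mathbf n_1),\qquad \mathbf Q\triangleq D\Pi_2(\overline{\mathbf y}+t\mathbf n_2),\qquad \mathbf K_t\triangleq\mathbf P+\mathbf Q(t\mathbf I-\mathbf P). \tag{2}$$

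Let $\mathcal F\triangleq\ker(\mathbf I-\mathbf Q)$. Let $\mathbf F$ and $\mathbf N$ be the orthogonal projectors onto $\mathcal F$ and $\mathcal F^\perp$, and put $d_{\mathbf N}\triangleq\dim\mathcal F^\perp$. Subscripts denote blocks, as in $\mathbf K_{\mathbf{NF}}=\mathbf N\mathbf K_t\mathbf F$ and $\mathbf v_{\mathbf N}=\mathbf N\mathbf v$.

### 2.2 Reduced Jacobian of the projection map

The ASPL paper makes the following four assumptions. Its versions of C and D also require uniformity across contexts, which we do not need. The terms in B and C are recalled in Appendix A2.

**Assumption A (Feasible set).** *The set $\mathcal C$ is prox-regular at $\overline{\mathbf y}$ and has reach $R>\operatorname{dist}(\mathbf y_{\rm raw},\mathcal C)$. Thus every point at distance less than $R$ from $\mathcal C$ has exactly one nearest point.*

**Assumption B (Blocks).** *Both blocks are prox-regular and partly smooth at $\overline{\mathbf y}$, and $\|\mathbf n_1\|$ is less than the prox-regularity radius of $\mathcal C_1$ there, which is infinite for a convex block.*

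**Assumption C (Strict complementarity).** *One has $\mathbf y_{\rm raw}-\overline{\mathbf y}\in\operatorname{relint}N_{\mathcal C}(\overline{\mathbf y})$ and $\operatorname{span}N_{\mathcal C_1}(\overline{\mathbf y})\cap\operatorname{span}N_{\mathcal C_2}(\overline{\mathbf y})=\{\mathbf 0\}$.*

**Assumption D (Reduced nondegeneracy).** *The matrix $\mathbf K_{\mathbf{NN}}$ formed from (1)–(2) is invertible on $\mathcal F^\perp$.*

**Theorem 1 (Reduced Jacobian).** *Let $\mathcal C_1,\mathcal C_2$ be closed. Suppose that $\overline{\mathbf y}$ is the only point of $\mathcal C$ nearest to $\mathbf y_{\rm raw}$ and that Assumption D holds.*

*(i) With respect to $\mathbb R^d=\mathcal F\oplus\mathcal F^\perp$,*

$$\mathbf K_t=\begin{bmatrix}t\mathbf I&\mathbf 0\\ \mathbf K_{\mathbf{NF}}&\mathbf K_{\mathbf{NN}}\end{bmatrix},\qquad \mathbf K_{\mathbf{NN}}=t\mathbf Q_{\mathbf{NN}}+(\mathbf I-\mathbf Q_{\mathbf{NN}})\mathbf P_{\mathbf{NN}}. \tag{3}$$

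*(ii) As $\mathbf h\to\mathbf 0$, every choice of $\mathbf z\in\Pi_{\mathcal C}(\mathbf y_{\rm raw}+\mathbf h)$ satisfies*

$$\mathbf z=\overline{\mathbf y}+\mathbf J\mathbf h+o(\|\mathbf h\|),\qquad \mathbf J\triangleq t\,\mathbf P\mathbf K_t^{-1}\mathbf Q. \tag{4}$$

*(iii) For a loss with gradient $\mathbf c$ at $\overline{\mathbf y}$, the gradient with respect to the raw output is $\mathbf J^\top\mathbf c=t\mathbf Q\mathbf v$, where $\mathbf K_t^\top\mathbf v=\mathbf P\mathbf c$. One $d_{\mathbf N}\times d_{\mathbf N}$ solve determines $\mathbf v$:*

$$\mathbf K_{\mathbf{NN}}^\top\mathbf v_{\mathbf N}=(\mathbf P\mathbf c)_{\mathbf N},\qquad \mathbf v_{\mathbf F}=\tfrac1t\big[(\mathbf P\mathbf c)_{\mathbf F}-\mathbf K_{\mathbf{NF}}^\top\mathbf v_{\mathbf N}\big]. \tag{5}$$

Assumption A makes $\Pi_{\mathcal C}$ single-valued on a neighborhood of $\mathbf y_{\rm raw}$. Under Assumptions A–D the theorem therefore applies, and (4) says that $\Pi_{\mathcal C}$ is differentiable at $\mathbf y_{\rm raw}$ with Jacobian $\mathbf J$. Together with (3) and (5), this is the full statement of Theorem 1 of the ASPL paper.

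## 3 Comparison and Regularity

Table 1 lists what each proof uses for each task.

*Table 1: Ingredients of the two proofs.*

| Task | ASPL paper, Appendix A3.2.1 | Appendix A1 below |
|---|---|---|
| Place $\mathbf n_1,\mathbf n_2$ in relative interiors | Normal-cone sum rule and relative-interior calculus | Not needed |
| Make $\Pi_1,\Pi_2$ of class $C^1$ locally | Smoothness theorem for partly smooth sets | Not needed |
| Show that $\mathbf P,\mathbf Q$ are symmetric | Distance functions of prox-regular sets | Inequality (6) |
| Find the auxiliary point | Implicit function theorem | A minimum over a ball |
| Match it with the nearest point | Proximal normals shorter than the reach | Identity (7) |

The first two rows remain necessary in the earlier argument even when $\mathbf P$ and $\mathbf Q$ are given, because the classical implicit function theorem needs derivatives on a neighborhood. The pointwise implicit function theorem of Halkin (1974) would avoid them. However, it rests on Brouwer's fixed-point theorem and leaves the reach argument in place.

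Assumption D is a condition on $\mathbf P$ and $\mathbf Q$, so their existence is part of the hypothesis in both papers. One may separately ask when they exist. The ASPL paper answers this by citation, with the following known fact.

**Proposition 1 (Existence of the block Jacobians).** *Under Assumptions B and C, the residual $\mathbf y_{\rm raw}-\overline{\mathbf y}$ is uniquely a sum of normals $\mathbf n_i\in N_{\mathcal C_i}(\overline{\mathbf y})$. If $t\|\mathbf n_2\|$ is less than the prox-regularity radius of $\mathcal C_2$, then (1) holds and the differentials in (2) exist.*

Our proof of Theorem 1 does not use Proposition 1. We prove the proposition in Appendix A2 so that this background fact can also be checked here.

## 4 Conclusion

The reduced Jacobian formula is a pointwise calculus rule for projections onto closed sets. Prox-regularity, partial smoothness, and strict complementarity are convenient ways to verify that the block Jacobians exist, but the rule itself does not depend on them. The identification and training results of the ASPL paper are separate statements and are not treated here.

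# Appendix

## A1 Addendum to Section 2: proof of Theorem 1

### A1.1 Two facts about nearest points

The first fact is classical (see Asplund, 1973). For a nonempty closed set $\mathcal S$, put

$$g_{\mathcal S}(\mathbf u)\triangleq\max_{\mathbf w\in\mathcal S}\big\{\langle\mathbf u,\mathbf w\rangle-\tfrac12\|\mathbf w\|^2\big\}.$$

The maximizers are exactly the points of $\Pi_{\mathcal S}(\mathbf u)$.

**Lemma 1 (Projections are gradients).** *(a) If $\Pi_{\mathcal S}(\mathbf u)=\{\mathbf p\}$, $\mathbf u_k\to\mathbf u$, and $\mathbf p_k\in\Pi_{\mathcal S}(\mathbf u_k)$, then $\mathbf p_k\to\mathbf p$. (b) On an open set where $\Pi_{\mathcal S}$ is single-valued, it is continuous and equals $\nabla g_{\mathcal S}$. Its differential, wherever it exists, is symmetric positive semidefinite.*

*Proof.* Since $\|\mathbf p_k-\mathbf u_k\|\le\|\mathbf p-\mathbf u_k\|$, the sequence $\mathbf p_k$ is bounded and its cluster points lie in $\Pi_{\mathcal S}(\mathbf u)$. This proves (a) and continuity. Inserting the maximizer for each of $\mathbf u$ and $\mathbf u+\mathbf h$ into the other maximum gives

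$$\langle\Pi_{\mathcal S}(\mathbf u),\mathbf h\rangle\le g_{\mathcal S}(\mathbf u+\mathbf h)-g_{\mathcal S}(\mathbf u)\le\langle\Pi_{\mathcal S}(\mathbf u+\mathbf h),\mathbf h\rangle. \tag{6}$$

By continuity, $\nabla g_{\mathcal S}=\Pi_{\mathcal S}$. A second Fréchet derivative is symmetric at any point where it exists (Dieudonné, 1960, 8.12.2), and the outer terms of (6) show that this one is positive semidefinite. □

The second fact replaces the reach argument. Adding a quadratic centered at a minimizer, to make that minimizer unique, is a familiar device from penalty proofs of the multiplier rule (McShane, 1973).

**Lemma 2 (Agreement of the blocks).** *Let $\mathbf z\in\Pi_{\mathcal C}(\mathbf y)$, $\mathbf u\in\mathbb R^d$, and $t>0$. If $\mathbf p$ belongs to both $\Pi_1(\mathbf u)$ and $\Pi_2(\mathbf z+t(\mathbf y-\mathbf u))$, then $\mathbf p=\mathbf z$.*

*Proof.* Expanding the squares gives, as functions of $\mathbf w$,

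$$\|\mathbf w-\mathbf u\|^2+\tfrac1t\|\mathbf w-\mathbf z-t(\mathbf y-\mathbf u)\|^2=\|\mathbf w-\mathbf y\|^2+\tfrac1t\|\mathbf w-\mathbf z\|^2+\text{const}. \tag{7}$$

The point $\mathbf p$ lies in $\mathcal C$ and minimizes both terms on the left over $\mathcal C$. The only minimizer of the right side over $\mathcal C$ is $\mathbf z$. □

### A1.2 Proof of Theorem 1

Step 1 is linear algebra. Step 2 extends the split (1) to nearby inputs. The minimization it uses is the one that defines an infimal convolution (for the $C^2$ theory, see Belegradek & Jiang, 2016, §2). Step 3 expands the split to first order, and Step 4 transposes the result.

*Proof.* **Step 1: the matrices.** By Lemma 1, $\mathbf P$ and $\mathbf Q$ are symmetric positive semidefinite. Transposing $\mathbf Q\mathbf F=\mathbf F$ gives $\mathbf F\mathbf Q=\mathbf F$, so $\mathbf Q$ commutes with $\mathbf N$. From $\mathbf K_t=t\mathbf Q+(\mathbf I-\mathbf Q)\mathbf P$ we get $\mathbf F\mathbf K_t=t\mathbf F$ and the stated form of $\mathbf K_{\mathbf{NN}}$. This proves (3), and $\mathbf K_t$ is invertible by Assumption D.

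It follows that $\mathbf P+t\mathbf Q$ is positive definite. Indeed, $\langle(\mathbf P+t\mathbf Q)\mathbf a,\mathbf a\rangle=0$ forces $\mathbf P\mathbf a=\mathbf Q\mathbf a=\mathbf 0$, hence $\mathbf K_t\mathbf a=\mathbf 0$ and $\mathbf a=\mathbf 0$.

**Step 2: nearby nearest points have nearby splits.** Take any $\mathbf y_k\to\mathbf y_{\rm raw}$ and any $\mathbf z_k\in\Pi_{\mathcal C}(\mathbf y_k)$. Then $\mathbf z_k\to\overline{\mathbf y}$ by Lemma 1(a). Define

$$\psi_k(\mathbf u)\triangleq g_{\mathcal C_1}(\mathbf u)+\tfrac1t\,g_{\mathcal C_2}\big(\mathbf z_k+t(\mathbf y_k-\mathbf u)\big),$$

and define $\psi$ in the same way from $(\overline{\mathbf y},\mathbf y_{\rm raw})$. Work in a small closed ball about $\overline{\mathbf u}\triangleq\overline{\mathbf y}+\mathbf n_1$. There, for large $k$, Lemma 1(b) gives

$$\nabla\psi_k(\mathbf u)=\Pi_1(\mathbf u)-\Pi_2\big(\mathbf z_k+t(\mathbf y_k-\mathbf u)\big).$$

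These gradients converge uniformly to $\nabla\psi$, because $\Pi_2$ is uniformly continuous on a compact neighborhood of $\overline{\mathbf y}+t\mathbf n_2$. By (1) and (2),

$$\nabla\psi(\overline{\mathbf u}+\mathbf a)=(\mathbf P+t\mathbf Q)\mathbf a+o(\|\mathbf a\|).$$

So, by Step 1, for each small $r>0$ and all sufficiently large $k$,

$$\langle\nabla\psi_k(\overline{\mathbf u}+\mathbf a),\mathbf a\rangle>0\qquad\text{whenever }\|\mathbf a\|=r.$$

The minimum of $\psi_k$ over $\|\mathbf u-\overline{\mathbf u}\|\le r$ is therefore attained in the interior, at a zero of $\nabla\psi_k$. Let $\mathbf u_k$ be a zero nearest to $\overline{\mathbf u}$. Since $r$ was arbitrarily small, $\mathbf u_k\to\overline{\mathbf u}$. The two block projections in $\nabla\psi_k(\mathbf u_k)$ agree, so Lemma 2 gives

$$\mathbf z_k=\Pi_1(\mathbf u_k)=\Pi_2\big(\mathbf z_k+t(\mathbf y_k-\mathbf u_k)\big). \tag{8}$$

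**Step 3: first-order expansion.** Write $\mathbf h=\mathbf y_k-\mathbf y_{\rm raw}$, $\mathbf a=\mathbf u_k-\overline{\mathbf u}$, and $\mathbf e=\mathbf z_k-\overline{\mathbf y}$. All three tend to zero. By the definitions of $\mathbf P$ and $\mathbf Q$, (8) gives in turn

$$\mathbf e=\mathbf P\mathbf a+o(\|\mathbf a\|),\qquad \mathbf e=\mathbf Q(\mathbf e+t\mathbf h-t\mathbf a)+o(\|\mathbf a\|+\|\mathbf h\|).$$

Eliminating $\mathbf e$,

$$\mathbf K_t\mathbf a=t\mathbf Q\mathbf h+o(\|\mathbf a\|+\|\mathbf h\|).$$

Since $\mathbf K_t$ is invertible, this gives first $\|\mathbf a\|=\mathcal O(\|\mathbf h\|)$ and then $\mathbf a=t\mathbf K_t^{-1}\mathbf Q\mathbf h+o(\|\mathbf h\|)$. Hence $\mathbf e=\mathbf J\mathbf h+o(\|\mathbf h\|)$. The sequences were arbitrary, so (4) holds.

**Step 4: the adjoint.** By the chain rule and the symmetry of $\mathbf P$ and $\mathbf Q$, the gradient is $\mathbf J^\top\mathbf c=t\mathbf Q\mathbf v$ with $\mathbf K_t^\top\mathbf v=\mathbf P\mathbf c$. By (3), the two block rows of this system are (5). □

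## A2 Addendum to Section 3: existence of the block Jacobians

Nothing in this appendix is used in Appendix A1.

### A2.1 Definitions

Let $N_{\mathcal S}$ denote the limiting normal cone of a closed set $\mathcal S$. By the *prox-regularity radius* of $\mathcal S$ at $\overline{\mathbf y}$ we mean the supremum of the $\rho>0$ such that

$$\langle\mathbf v,\mathbf z-\mathbf w\rangle\le\frac{\|\mathbf v\|}{2\rho}\|\mathbf z-\mathbf w\|^2 \tag{9}$$

for all $\mathbf w\in\mathcal S$ near $\overline{\mathbf y}$, all $\mathbf v\in N_{\mathcal S}(\mathbf w)$, and all $\mathbf z\in\mathcal S$. The set is *prox-regular* at $\overline{\mathbf y}$ when such a $\rho$ exists (Poliquin et al., 2000). By (9), $N_{\mathcal S}(\mathbf w)$ then equals the regular normal cone for $\mathbf w$ near $\overline{\mathbf y}$. It is thus closed and convex, and $\mathcal S$ is Clarke regular there.

Such a set is *partly smooth* at $\overline{\mathbf y}$ if it contains a $C^2$ manifold $\mathcal M\ni\overline{\mathbf y}$ such that $N_{\mathcal M}(\overline{\mathbf y})=\operatorname{span}N_{\mathcal S}(\overline{\mathbf y})$ and $N_{\mathcal S}$ is continuous at $\overline{\mathbf y}$ along $\mathcal M$.

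### A2.2 Proof of Proposition 1

Steps 2 and 3 are a version of the argument of Lewis (2002) and Hare & Lewis (2004, Thm. 3.3).

*Proof.* **Step 1: the split.** Write $N_i\triangleq N_{\mathcal C_i}(\overline{\mathbf y})$. For closed sets that are Clarke regular at $\overline{\mathbf y}$ and satisfy $N_1\cap(-N_2)=\{\mathbf 0\}$, one has $N_{\mathcal C}(\overline{\mathbf y})=N_1+N_2$ (Rockafellar & Wets, 1998, Thm. 6.42). So the split exists, and it is unique because the two spans are independent.

For $\mathbf b\in\operatorname{span}N_1$ and small $\epsilon>0$, Assumption C gives $\mathbf n_1+\epsilon\mathbf b+\mathbf n_2\in N_1+N_2$. Independence then gives $\mathbf n_1+\epsilon\mathbf b\in N_1$. Thus $\mathbf n_1\in\operatorname{relint}N_1$, and likewise $\mathbf n_2\in\operatorname{relint}N_2$.

Let $(\mathcal S,\mathbf n)$ be either $(\mathcal C_1,\mathbf n_1)$ or $(\mathcal C_2,t\mathbf n_2)$. Choose $\rho$ satisfying (9) and $\theta\in(0,1)$ with $\|\mathbf n\|<\theta\rho$. The normal bundle

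$$\mathcal B\triangleq\{(\mathbf w,\mathbf v):\mathbf w\in\mathcal M,\ \mathbf v\in N_{\mathcal M}(\mathbf w)\}$$

is a $C^1$ manifold of dimension $d$.

**Step 2: pairs in $\mathcal B$ near $(\overline{\mathbf y},\mathbf n)$ satisfy $\mathbf v\in N_{\mathcal S}(\mathbf w)$.** Suppose this fails along $(\mathbf w_k,\mathbf v_k)\to(\overline{\mathbf y},\mathbf n)$. The closed convex cone $N_{\mathcal S}(\mathbf w_k)$ lies in the subspace $N_{\mathcal M}(\mathbf w_k)$. Separation in that subspace gives a unit vector $\mathbf b_k\in N_{\mathcal M}(\mathbf w_k)$ with $\langle\mathbf b_k,\mathbf v_k\rangle>0$ and $\langle\mathbf b_k,\cdot\rangle\le0$ on $N_{\mathcal S}(\mathbf w_k)$.

By partial smoothness, a cluster point $\mathbf b$ lies in $\operatorname{span}N_{\mathcal S}(\overline{\mathbf y})$ and satisfies $\langle\mathbf b,\mathbf n\rangle\ge0$ and $\langle\mathbf b,\cdot\rangle\le0$ on $N_{\mathcal S}(\overline{\mathbf y})$. But $\mathbf n+\epsilon\mathbf b\in N_{\mathcal S}(\overline{\mathbf y})$ for small $\epsilon>0$ by Step 1, and $\langle\mathbf b,\mathbf n+\epsilon\mathbf b\rangle\ge\epsilon$. This is a contradiction.

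**Step 3: normal coordinates.** Restrict to pairs as in Step 2 with $\|\mathbf v\|<\theta\rho$, and put $E(\mathbf w,\mathbf v)\triangleq\mathbf w+\mathbf v$. By (9),

$$\|\mathbf z-\mathbf w-\mathbf v\|^2\ge\|\mathbf v\|^2+(1-\theta)\|\mathbf z-\mathbf w\|^2\qquad\text{for all }\mathbf z\in\mathcal S.$$

Hence $\Pi_{\mathcal S}(E(\mathbf w,\mathbf v))=\mathbf w$, which gives (1). Adding (9) for two such pairs gives $\langle\mathbf v-\mathbf v',\mathbf w-\mathbf w'\rangle\ge-\theta\|\mathbf w-\mathbf w'\|^2$, and so

$$(1-\theta)\|\mathbf w-\mathbf w'\|\le\|E(\mathbf w,\mathbf v)-E(\mathbf w',\mathbf v')\|.$$

Thus $\mathbf w$ and $\mathbf v=E-\mathbf w$ are Lipschitz functions of $E$, and the differential of $E$ on $\mathcal B$ is injective. Since $\dim\mathcal B=d$, the inverse function theorem makes $E$ a local $C^1$ diffeomorphism onto a neighborhood of $\overline{\mathbf y}+\mathbf n$. On that neighborhood $\Pi_{\mathcal S}$ is the first component of $E^{-1}$, so it is single-valued and $C^1$. □
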